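# Any Day of the Week: A Constant-Factor Approximation for Multistage Stochastic Steiner Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multistage stochastic network design, information about future demands arrives over $k$ stages, and edges become more expensive as it does. Gupta, Pál, Ravi and Sinha asked which such problems can be approximated within a ratio linear in $k$, and which need a ratio exponential in $k$. For Steiner Forest, their sampling framework is known to give $O(1)^k$.

We show that Steiner Forest needs no dependence on $k$ at all. For an explicitly given scenario tree of any depth, we give a randomized algorithm whose approximation ratio is an absolute constant. Inflation may be arbitrarily correlated with demand. The expected running time is polynomial in the input size and the total inflation.

The result follows from a rounding theorem. An increasing fractional solution of the cut relaxation, chosen independently of the algorithm's coins, can be rounded online so that *each single step* costs, in expectation, a constant times the fractional increment of that step.

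## 1 Introduction

A company planning a network rarely learns its customers' needs all at once. Forecasts sharpen over time, while cable laid at short notice costs more than cable laid early. *Multistage stochastic optimization with recourse* models this tension, and a basic question is whether each additional stage makes the problem harder to approximate.

Gupta, Pál, Ravi and Sinha [9] gave a general sampling algorithm for $k$-stage problems. Its ratio is linear in $k$ when the problem has sufficiently good cost shares, and exponential otherwise. They asked which problems require the exponential dependence. We study this question for Steiner Forest, which includes the rooted and unrooted Steiner tree problems.

**The $k$-stage Problem.** We are given an undirected graph with edge costs.

- In each stage we observe a signal, which updates the distribution of the future. We may then buy edges at their cost times the current inflation.
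- In the last stage a set of vertex pairs is revealed. The edges bought in all stages together must connect every pair.

The goal is to minimize the expected total payment.

### 1.1 Informal Description of Results

**Multistage Results.** We give a constant-factor approximation for any number of stages, when the scenario tree is given explicitly (Theorem 2). The expected running time is polynomial in the input size and the total inflation. The constant is enormous, and we make no attempt to improve it.

**Stagewise Rounding.** We solve the natural linear program and round it as the stages unfold, without looking at the future (Theorem 1). Comparing the *total* integral and fractional purchases is not enough, since a postponed purchase is made at a higher price. Each stage must pay for itself.

This forces the rounding to anticipate. Suppose one stage buys a long path to the extent $1/2$, and the next closes it into a cycle with half of a very cheap edge. All vertices are now fractionally connected, but the second stage has almost no budget. The path had to be bought earlier.

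The rounding has three parts.

1. We view the fractional solution as small *grains* of mass. Each grain spends a constant budget, spread over the distance scales, on lotteries for balls that we call *tokens*. It spends where the mass is crowded, and where the mass does not look like a line (Section 3).
2. We show that the tokens cover a path between any two fractionally connected vertices. Where the flow follows a line we zoom in on it, and flow that leaves the line pays for tokens (Section 4).
3. We turn chains of overlapping tokens into edges (Section 5).

### 1.2 Related Work

For $k$-stage Steiner tree, [9] gives ratio $2k$, and Hayrapetyan, Swamy and Tardos [11] give $O(k)$. For Steiner Forest, Gupta and Kumar obtained a constant for two stages [7], and later $O(1)^k$ for $k$ stages using strict cost shares [8]. Tree embeddings [5] give $O(\log n)$ for explicit scenario trees.

Swamy and Shmoys [15] showed how to solve a broad class of multistage linear programs from samples, for fixed $k$. Byrka and Srinivasan [2] rounded such solutions online, obtaining ratios independent of $k$ for set cover and vertex cover. We take the idea of stagewise rounding from their work.

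Several tools also come from elsewhere. Our stopping rule is an online version of the construction in Frostman's lemma [12], whose greedy form underlies the sum-of-radii algorithm of [3]. Measuring non-flatness at every scale and summing it along a curve goes back to Jones [13]. The triangle excess was used for this purpose in metric spaces by Hahlomaa [10] and Schul [14]. Linking nearby points scale by scale is familiar from online Steiner Forest [1]. Apart from linear programming and flows, the only result we use without proof is the prize-collecting guarantee of Goemans and Williamson [6].

## 2 Basic Model and Notation

Let $G=(V,E)$ have $n$ vertices and positive edge costs $c$. Let $\Delta$ be the ratio of the largest cost to the smallest.

The histories of signals form a *scenario tree*. Its node $v$ is reached with probability $p_v$, and there an edge $e$ costs $\Lambda_v c_e$, where $1\le\Lambda_v\le\Lambda$. In [9], $\Lambda_v$ is the product of the inflation factors so far. Each leaf has a set of demand pairs, each connected in $G$. The edges bought on the way to a leaf must connect its pairs.

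The linear relaxation chooses vectors $x_v\in\mathbb R_+^E$ to minimize $\sum_v p_v\Lambda_v\,c(x_v)$. For each leaf, the sum of the vectors on its root path must give value at least $1$ to every cut that separates one of its pairs.

### 2.1 The Main Theorems

**Definition 1.** A *$C$-stagewise rounding* receives vectors $x_1,x_2,\ldots\in\mathbb R_+^E$ one at a time, chosen independently of its coins. After $x_i$ it outputs $F_i\subseteq E$ such that:

- with probability one, $F_1\cup\dots\cup F_i$ connects any two vertices whose minimum cut under $x_1+\dots+x_i$ is at least $1$;
- $\mathbf E[c(F_i)]\le C\,c(x_i)$.

**Theorem 1.** *There is a $C$-stagewise rounding for an absolute constant $C$. Its expected running time is polynomial in the size of its input and in $\Delta$.*

**Theorem 2.** *Multistage stochastic Steiner Forest with an explicit scenario tree has a randomized $O(1)$-approximation algorithm, where the constant is independent of the number of stages. Its expected running time is polynomial in the input size and in $\min\{\Lambda,\Delta\}$. The linear relaxation has constant integrality gap on all instances.*

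*Proof (from Theorem 1).* Solve the relaxation, and feed the rounding the vectors along the realized path. The expected cost is at most $C$ times the value of the relaxation. It remains to replace $\Delta$ by $\Lambda$ in the running time.

Put $N=4n\Lambda$. Instance $I_j$ keeps the pairs at distance in $[N^j,N^{j+1})$, deletes edges costlier than $N^{j+2}$, and raises costs below $N^{j-1}$ to $N^{j-1}$. It has $\Delta\le N^3$. We solve the at most $n^2$ nonempty instances separately.

To bound their optima, let $I_j$ copy the optimal purchases with cost in $[N^{j-1},N^{j+2}]$. Each purchase is copied at most four times. Consider a leaf with a pair of $I_j$, and let $A$ be the uninflated cost of the optimal purchases on its root path.

- If none of them costs more than $N^{j+2}$, add at the leaf a spanning forest of the edges whose cost was raised. This costs at most $N^j/4$, and $N^j\le A$.
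- Otherwise add a spanning forest of the edges of cost at most $N^{j+1}$. This costs at most $N^{j+2}/4$, and $N^{j+2}\le A$.

These costs sum over $j$ to at most $A$. Hence $\sum_j\mathsf{OPT}(I_j)\le5\,\mathsf{OPT}$. ∎

### 2.2 Grains and Scales

Put $Z=10^6$. A *scale* is one of the numbers $1,Z,Z^2,\ldots$. We use the constants
$$\eta=Z^{-2},\quad \theta=10^{-7},\quad \kappa=\frac{\theta}{2Z^3},\quad K=\frac{5000Z}{\kappa},\quad W=\frac{200}{\kappa^3},$$
and one more constant $J$, fixed in Lemma 5.

We may assume that $G$ is connected. Rescale so that the cheapest edge costs $Z^6$, round costs up to integers, and subdivide into unit edges. Call the resulting graph $H$, with distance $d$ and closed balls $B(x,r)$.

In each original edge choose a uniformly random unit edge, and buy the original edge when that unit edge is bought. This preserves connections between original vertices and does not increase the expected cost of any step. So we work in $H$.

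Let $m=1/|E|$, and draw $u$ uniformly from $[0,1)$. Let $X_e$ be the cumulative value of edge $e$, truncated at $1$. Each time $\lfloor2|E|X_e+u\rfloor$ increases by one, release $Z^3$ *grains* of mass $m$ at every vertex of the subdivided edge $e$, one after another. The expected mass released in step $i$ is $O(c(x_i))$.

The capacities $\lfloor2|E|X_e+u\rfloor/|E|$ are at least $2X_e-1/|E|$. So if original vertices $s,t$ have minimum cut at least $1$, then:

> $(\ast)$ There is a unit $s$–$t$ flow on simple paths of $H$ such that the mass at every vertex is at least $Z^3$ times the flow through it.

It suffices to spend $O(m)$ in expectation on each grain, and to connect $s$ and $t$ whenever $(\ast)$ holds.

We use two elementary facts about balls.

- *Greedy selection.* Taking balls largest first, any finite family has a disjoint subfamily such that every ball meets a selected ball at least as large.
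- *Shortcutting.* If balls cover a path, some walk with the same ends uses each ball at most once. It passes through the center of each ball it uses, and spends at most $2\lambda+1$ vertices in a ball of radius $\lambda$. To build it, repeatedly go through the center of the current ball to the last vertex of the path in that ball.

## 3 From Grains to Tokens

### 3.1 Stopping Scales

An arriving grain $g$ is tested at the scales in increasing order. It *stops* at the first scale $r$ for which the earlier grains that passed $r$ have mass at least $r$ within distance $r$ of $g$. It *passes* all smaller scales. Let $r(g)$ be its stopping scale, or $\infty$ if there is none.

Let $M_r(X)$ be the mass of the grains in $X$ that pass $r$. Define the *depth* of a vertex $p$ at scale $r$ by
$$\delta_r(p)=\frac1r\cdot\big(\text{mass of the grains in }B(p,4r)\text{ that stop at }r\big).$$
For an interval $I$, let $\delta_I(p)$ be the sum over the scales in $I$. All these quantities grow with time.

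A grain $g$ is *$R$-light* if $\delta_{[r(g),R]}(p)\le3$ for some $p$ within distance $r(g)$ of it.

**Lemma 1.** *At all times, for every scale $R$:*

*(a) $M_R(B(x,R/2))\le2R$.*

*(b) If a set of $R$-light grains has mass $\mu$, then the grains within distance $2R$ of it that pass $R$ have mass at least $\mu/1000$.*

*(c) If $\delta_{ZR}(x)\le3$, then the $R$-light grains in $B(x,ZR/4)$ have mass at most $5000ZR$.*

*Proof.* (a) The last grain of the ball to pass $R$ had all the others within distance $R$.

(b) Give each grain a load $m$ of its own, and process the scales $r\le R$ upwards. Each grain that stops at $r$ spreads all its load evenly over the grains within distance $r$ that pass $r$. These have mass at least $r$. Each grain $f$ that passes $r$ then multiplies its foreign load by $e^{-2\gamma}$, where $\gamma r$ is the mass stopping at $r$ within distance $r$ of $f$.

Foreign loads stay at most $m$, because $f$ receives at most $2m\gamma$ and $(1+2\gamma)e^{-2\gamma}\le1$. By the end of scale $r$, load that started at $g$ has moved at most $2r$. So for $r\ge r(g)$ it is multiplied by at least $e^{-2\delta_r(p)}$, for any $p$ within distance $r(g)$ of $g$. A light grain therefore keeps an $e^{-6}$ fraction of its load.

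At the end all load lies on grains that pass $R$, at most $2m$ on each. Finally, $2e^6<1000$.

(c) By (a) and the hypothesis, $M_R(B(x,ZR/2))\le2ZR+3ZR$. Now apply (b). ∎

After each arrival we update a set of *sites*. While some vertex $x$ has $M_r(B(x,r))\ge\kappa r$ and no site of scale $r$ within distance $2r$, we create a site of scale $r$ at $x$. Write $r_p$ for the scale of site $p$. Define a partial order by
$$p\prec q\quad\text{if}\quad r_p<r_q\ \text{ and }\ d(p,q)\le10(r_q-r_p).$$

**Lemma 2.** *Consider an antichain of sites with scales at most $r$ and pairwise distances at most $Zr/5$. If each of them has $\delta_{(r_p,Zr]}(p)\le3$, then $\sum_p r_p\le Kr$.*

*Proof.* The balls $B(p,r_p)$ are disjoint. Each contains mass at least $\kappa r_p$ that passes $r_p$, and this mass is $r$-light. Apply Lemma 1(c) around one of the sites. ∎

### 3.2 Requests

The *excess* $\mathrm{ex}(x,y,z)$ of three points is the sum of their two smaller distances minus the largest. Moving one point by $\lambda$ changes it by at most $2\lambda$.

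For $j\in\{0,1,2\}$, put $\beta^j_r(x)=0$ if $r<Z^4$ or $M_r(B(x,(j+1)r))<\kappa r$. Otherwise put
$$\beta^j_r(x)=\min\{1,\ Nm^2/r^2\},$$
where $N$ counts the ordered pairs $(y,z)$ of grains in $B(x,(j+1)r)$ that pass $r$ and have $\mathrm{ex}(x,y,z)\ge2^{-j}\eta r$. These quantities grow with time, and
$$d(x,x')\le\eta r/8\quad\Longrightarrow\quad\beta^j_r(x)\le\beta^{j+1}_r(x').\tag{1}$$

A grain $g$ at $x$ evaluates $\beta^0$ just after its arrival. It is *solvent at scale $R$* if
$$\sum_{r\le R}\beta^0_r(x)\le J,\qquad\text{or}\qquad R>r(g)\ \text{ and }\sum_{r(g)<r\le R}\beta^0_r(x)\le J.$$
It then issues weighted *requests*, located at $x$, as in Figure 1.

> 1: *(Crowding.)* If $r(g)<\infty$, issue a request of weight $Wm/r$ at each scale $r\in[r(g),Z^3r(g)]$.
>
> 2: *(Bending.)* At each scale $r$ where $g$ is solvent and $\beta^0_r(x)>0$, issue a request of weight $Wm\beta^0_r(x)/r$.
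>
> 3: *(Assignment.)* Assign each request of scale $r$ to a site of scale $r$ within distance $3r$.

**Fig. 1.** Procedure Make-Requests($g$)

The required sites exist. For bending requests this follows from the definition of $\beta^0$. For crowding requests, we claim that for each $r\ge r(g)$ some ball of radius $r$, centered within $2r/Z$ of $x$, has $M_r$-mass at least $r(g)$. This holds at $r=r(g)$. At the next scale, either all these grains pass, or one of them stops and we recenter there. Since $r(g)\ge\kappa r$ for the scales requested, a site is nearby.

The sum of weight times scale over the requests of a grain is at most $W(4+2J)m$.

### 3.3 Selecting Tokens

Some sites become *tokens*. We sample them in layers, each of which repairs the failures of the one before. An *item* is a pair $(q,w)$ consisting of a site and a weight. The items of the first layer are the assigned requests. All layers are run before the next grain arrives.

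Let $N(p)$ be the set of sites $q$ with $r_q\ge r_p$ and $d(p,q)\le20r_q$. Within a layer, $p$ is *$R$-heavy* if the earlier items at sites of $N(p)$ of scale at most $R$ have weight at least $1/4$. It is *$R$-unlucky* if, in addition, none of these items was selected. Fix $A\ge4$ with $4(1+K)e^{-A/4}\le1/2$.

> 1: *(Sample.)* With probability $\min\{1,Aw\}$, select the item, make $q$ a token, and stop.
>
> 2: *(Repair from above.)* If $q$ is $R$-unlucky for some $R$, pass $(q,4w)$ to the next layer.
>
> 3: *(Repair from below.)* Let $R=r_q/Z$. Among the $R$-heavy sites within distance $20r_q$ of $q$, take the $\prec$-maximal ones. For each such $p$ that is $R$-unlucky and has $\delta_{(r_p,Zr_q]}(p)\le3$, pass $(p,4w)$ to the next layer.

**Fig. 2.** Procedure Select($q,w$)

A request of scale $r$ is *near* $y$ if it lies within distance $5r$ of $y$.

**Lemma 3.** *(a) The tokens created by one grain have expected total scale $O(m)$.*

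*(b) Suppose the requests near $y$ with scales in $[r_1,r_2]$ have weight at least $1$. Then some token $q$ with $r_1\le r_q\le Zr_2$ has $d(q,y)\le30r_q$.*

*Proof.* (a) The items of a layer are independent of its coins. Given the items, an $R$-heavy site is $R$-unlucky with probability at most $e^{-A/4}$. In Step 2 only the smallest $R$ for which $q$ is heavy matters. In Step 3 the eligible sites have total scale at most $Kr_q$, by Lemma 2. So the expected sum of weight times scale halves from each layer to the next.

(b) Let $\mathcal S$ be the set of sites $q$ with $r_1\le r_q\le r_2$ and $d(q,y)\le10r_q$. The given requests are assigned to $\mathcal S$. Stop at the first grain after which the first-layer weight on $\mathcal S$ is at least $1$. Suppose that no token with scale in $[r_1,r_2]$ is within thirty times its scale of $y$. Then every $R$-heavy site of $\mathcal S$ with $R\le r_2$ is $R$-unlucky.

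We show that every layer has weight at least $1$ on $\mathcal S$. This is a contradiction, since weights quadruple and an item of weight at least $1/A$ is selected.

Assume it for one layer. Its items on $\mathcal S$ have weight below $1/4$ each. So those preceded by weight at least $1/2$ on $\mathcal S$ have total weight at least $1/4$. It suffices to show that each such item $(q,w)$ passes weight $4w$ to $\mathcal S$.

If earlier weight at least $1/4$ on $\mathcal S$ has scale at least $r_q$, then $q$ is $r_2$-heavy and Step 2 applies. This always happens when $r_1=r_2$, so that case is proved, with a token of scale exactly $r_1$.

In the general case we may therefore assume that the sites of scale $Zr_2$ within distance $10Zr_2$ of $y$ have first-layer weight below $1$. Let $p\in\mathcal S$ and $r>r_p$. A grain counted in $\delta_r(p)$ gave weight at least $m/r$ to a site of scale $r$ within distance $10r$ of $y$. Hence $\delta_{(r_p,Zr_2]}(p)\le3$: the scale $Zr_2$, the last grain, and everything else contribute at most $1$ each.

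Now suppose that earlier weight at least $1/4$ on $\mathcal S$ has scale below $r_q$. A site of smallest scale among these items is $(r_q/Z)$-heavy and within distance $20r_q$ of $q$. So Step 3 considers a maximal site $p$ at or above it. The definition of $\prec$ gives $p\in\mathcal S$, and $(p,4w)$ is passed. ∎

The *ball of a token* $q$ is $B(q,40r_q)$. Let $U_R$ be the union of the balls of the tokens of scale at most $R$. A token is *$R$-exposed* if it lies in the ball of no token whose scale is larger than its own and smaller than $R$.

**Lemma 4.** *After any grain, $Z^3r$-exposed tokens with scales at most $r$ and pairwise distances at most $Zr/5$ have total scale at most $Kr$.*

*Proof.* They form an antichain, and each has $\delta_{(r_p,Zr]}(p)<1$ by Lemma 3(b). Apply Lemma 2. ∎

## 4 The Tokens Cover a Path

Throughout this section fix a time, distinct original vertices $s,t$, and a flow as in $(\ast)$. Our goal is the following.

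**Theorem 3.** *There is a scale $R^*\ge Z^5$ such that $s$ and $t$ lie in one component of $U_{R^*}$. Moreover, for every scale $R\in[Z^5,R^*]$, each of $s,t$ lies in a component of $U_R$ of diameter at least $R/Z^3$.*

A grain may exhaust its budget on small scales. We first show that enough grains remain solvent along every path, and then follow the flow.

### 4.1 Solvent Grains

The *content* of a vertex set is the least total radius of balls, with positive integer radii, that cover it. A path of diameter $\lambda$ has content at least $\lambda/3$. A *$\rho$-path from $o$* starts at $o$ and ends on first reaching distance $\rho$ from $o$.

Fix a scale $\rho$. Let $h(p)$ be the largest scale $r\le\rho$ with $\delta_{[r,\rho]}(p)\ge1$, or $0$ if there is none. Call $p$ *good* if
$$\sum_{h(p)<r\le\rho}\beta^1_r(p)\le J-5.$$

**Lemma 5.** *If $J$ is a large enough absolute constant, the following holds. If $\delta_{Z\rho}\le1$ on $B(o,\rho)$, then the good vertices of any $\rho$-path from $o$ have content at least $\rho/20$.*

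*Proof.* Suppose not. For each bad vertex $p$ of the path, let $\lambda_p$ be the smallest scale in $(h(p),\rho]$ at which $\beta^1(p)$ is positive.

For $h(p)<r\le\rho$, the grains in $B(p,4r)$ that pass $r$ are $\rho$-light. Their mass is at most $3Zr$, by Lemma 1(a) and $\delta_{Zr}(p)\le1$. Over all $p$ and $r$, these grains have mass at most $5000Z\rho$, by Lemma 1(c).

*A regular path.* Each ball $B(p,2\lambda_p)$ contains mass at least $\kappa\lambda_p$ of these grains. By greedy selection, the bad vertices are covered by balls $B(p,4\lambda_p)$ of total radius at most $4K\rho$. Let $Y$ be the union of these balls.

Give vertices price $1$ in $Y$, and price $L=240K$ elsewhere. Shortcutting through these balls and a smallest cover of the good vertices gives a walk of price at most $12K\rho+3L\rho/20=L\rho/5$.

Let $P=(q_1,\dots,q_\nu)$ be a cheapest $\rho$-path from $o$. Then $\nu>\rho$, and at least $4\nu/5$ of its vertices are in $Y$. By optimality, $|i-j|\le L\,d(q_i,q_j)$.

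For each $q\in P\cap Y$ choose a bad $p$ with $q\in B(p,4\lambda_p)$. By (1),
$$\sum_{Z^3\lambda_p\le r\le\rho}\beta^2_r(q)\ge J-8.\tag{2}$$
We show that the left sides sum to $O(\nu)$, with a constant independent of $J$. This is a contradiction for large $J$.

Say that $P$ *bends at $(q,r)$* if it has vertices $y,z\in B(q,4r)$ with $\mathrm{ex}(q,y,z)\ge\eta r/8$. If it does not, every pair counted in $\beta^2_r(q)$ includes a grain at distance more than $\eta r/32$ from $P$.

*Terms without a bend.* A grain has distance in $(\eta r/32,3r]$ from $P$ for at most three scales $r$. At each, it is within distance $3r$ of at most $7Lr$ vertices $q$. It contributes at most $2m\cdot3Zr/r^2$ to each such term. So each grain contributes $O(m)$, and the total is $O(\rho)$.

*Terms with a bend.* Each is at most $1$, so we count the bends. Extend the sequence $q_i$ constantly in both directions. Choose a shift uniformly modulo a large power of two. For a power of two $a$, let $\Phi(a)$ be the length of the polygon through the vertices whose indices lie on the shifted grid of mesh $a$. Then $\Phi$ is nonincreasing in $a$, and $0\le\Phi\le\nu$.

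For a scale $r\ge Z^4$, take powers of two $a\in(\eta r/256,\eta r/128]$ and $b\in[16Lr,32Lr)$. The three indices of a bend at $(q,r)$ lie in an interval of length $8Lr$. So they lie in one cell of mesh $b$ with probability at least $1/2$.

Rounding them to mesh $a$ changes the excess by at most $6a$. That cell therefore contributes at least $\eta r/16$ to $\Phi(a)-\Phi(b)$. It contains $O(r)$ indices, so there are $O(\mathbf E[\Phi(a)-\Phi(b)])$ bends at scale $r$. Since $b/a$ is bounded, these bounds telescope to $O(\nu)$. ∎

Now let $R\ge Z^4$ be a scale and $\rho=R/Z^3$. A vertex set is *$\mu$-supplied* if there is a time $\tau$ such that:

- its grains that pass $\rho$ and arrive by time $\tau$ have mass at least $\mu$;
- its grains that are solvent at $R$ and arrive at or after $\tau$ have mass at least $\mu$.

A flow path is *$R$-long* if its diameter is at least $R/Z^2$.

**Lemma 6.** *Suppose $\delta_{Z\rho}\le1$ within distance $\rho$ of a set $X$. Let $X^+$ be the $8\rho$-neighborhood of $X$.*

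*(a) If a $\rho$-path from a vertex of $X$ has at most $\rho/40$ vertices with $h=0$, then $X^+$ is $\theta\rho$-supplied.*

*(b) If $R$-long flow paths of total value $\varphi$ meet $X$, then $X^+$ is $\min\{1,8\varphi\}\theta\rho$-supplied.*

*Proof.* First suppose that, on some $\rho$-path from $X$, the set $Y$ of good vertices with $h>0$ has content at least $\rho/40$. In case (a) this holds by Lemma 5.

Take a maximal measure $\omega$ on $Y$ subject to $\omega(B(x,\lambda))\le\lambda$ for all $x$ and all integers $\lambda\ge1$. Tight balls cover $Y$. Greedy selection, with tripled radii, gives $\omega(Y)\ge\rho/120$.

The *representatives* of $p\in Y$ are the grains counted in $\delta_{[h(p),\rho]}(p)$. Each representative $g$ is solvent at $R$. Indeed, (1) bounds its terms at the scales in $[Z^3r(g),\rho]$ by those of $p$, and at most five other scales lie in $(r(g),R]$.

Let $\tau(p)$ be the arrival time of the first representative of $p$. Let $\tau$ be an $\omega$-median of these times.

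Each $p$ has $\sum_g m/r(g)\ge1$ over its representatives. Each $g$ represents a set of $\omega$-measure at most $4r(g)$. So the representatives of the points with $\tau(p)\ge\tau$ have mass at least $\rho/960$.

If $\tau(p)\le\tau$, let $r$ be the stopping scale of the first representative of $p$. By time $\tau$, the ball $B(p,5r)$ contains mass at least $r$ that passes $r$, and this mass is $\rho$-light. Greedy selection gives disjoint such balls with $\sum10r\ge\rho/240$. By Lemma 1(b), $M_\rho(X^+)\ge\theta\rho$ at time $\tau$. So $X^+$ is $\theta\rho$-supplied.

In the remaining case of (b), Lemma 5 shows that each of the flow paths has at least $\rho/40$ good vertices with $h=0$ within distance $\rho$ of $X$. By $(\ast)$, these vertices hold mass at least $Z^3\varphi\rho/40$. Their grains are $\rho$-light and solvent at $R$. Split them at their median arrival time, and apply Lemma 1(b) to the earlier half. ∎

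### 4.2 Following the Flow

The next definitions are relative to a *top scale* $R_0$. A vertex $o$ is *$R$-calm* if the requests near it with scales in $[R,R_0]$ have weight below $1$. By counting crowding requests, and since $W\ge Z^3$, this implies
$$\delta_{(R/Z^3,R_0]}\le1\quad\text{on }B(o,R/2).\tag{3}$$

A vertex is *shallow* if $\delta_{[1,R_0]}<2$ there. An *$R$-anchor* is a vertex of one of two kinds:

- $s$ or $t$, provided that the $R$-long flow paths have value at least $1/8$;
- a vertex $z$ of a path of diameter at least $2R/Z^3$ such that, for every integer $\lambda\ge1$, at most $\lambda/40$ shallow vertices of this path lie in $B(z,\lambda)$.

An $R$-anchor is also an anchor for all smaller scales. *Pieces* are subpaths of distinct flow paths, and inherit their values. A vertex $u$ is *straight* for a pair $(a,b)$ if $\mathrm{ex}(u,a,b)\le\varepsilon\,d(a,b)$, where $\varepsilon=10^{-4}$.

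**Lemma 7.** *Let $Z^4\le R\le R_0$, and let $o$ be $R$-calm.*

*(a) Let $a,b\in B(o,R/4)$ be $R$-anchors with $d(a,b)\ge R/(20Z)$. Suppose $R$-long flow paths of value $\varphi$ each contain a vertex of $B(o,R/4)$ that is not straight for $(a,b)$. Then the requests of scale $R$ in $B(o,R/2)$ have weight at least $200\varphi$.*

*(b) Among pieces in $B(o,R/4)$ of total value at least $1/8$, there is one whose every subpath of diameter at least $R/(1000Z)$ contains an $R$-anchor.*

*Proof.* (a) Let $\rho=R/Z^3$. By (3), the vertices of $B(o,R/2)$ with $h=0$ are shallow. Consider the $8\rho$-neighborhoods of $a$, of $b$, and of the non-straight vertices of $B(o,R/4)$. By Lemma 6 they are supplied with $\mu_1=\mu_2=\theta\rho$ and $\mu_3=\varphi\theta\rho$.

Any triple with one point in each set has diameter at most $R$. Its excess is at least $\varepsilon R/(20Z)-48\rho\ge\eta R$.

Suppose that in some set, half of the early mass that passes $\rho$ stops at a scale in $(\rho,R]$. Its crowding requests of scale $R$ then have weight at least $W\kappa\varphi$.

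Otherwise the $i$-th set has $M_R$-mass at least $\mu_i/2$ at its time $\tau$. The late solvent grains of the set with the latest time see the other two sets. In particular, they see mass at least $\theta\rho/2=\kappa R$. Their bending requests have weight at least $W\mu_1\mu_2\mu_3/(4R^3)\ge W\kappa^3\varphi=200\varphi$.

(b) By Lemma 1(c), the shallow vertices of $B(o,R/4)$ hold mass at most $5000R$. By $(\ast)$, some piece has $N\le40000R/Z^3$ shallow vertices. By greedy selection, its vertices that violate the anchor condition have content at most $80N<4R/Z^2$. Each subpath in question has larger content. ∎

Let $\ell=d(a,b)\ge Z$. A straight vertex $u$ has a coordinate: put $\xi(u)=-d(u,a)$ if $d(u,b)$ is the longest side of the triangle, and $\xi(u)=d(u,a)$ otherwise. Then $d(u,b)$ is within $\varepsilon\ell$ of $|\xi(u)-\ell|$. It follows that adjacent straight vertices have coordinates within $3\varepsilon\ell$ of each other.

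A piece *spans* $(a,b)$ if:

- it lies within distance $3\ell$ of both $a$ and $b$;
- it starts at $a$, or at a vertex $u$ with $d(u,b)\ge\max\{1.2\ell,\,d(u,a)\}$;
- it ends at $b$, or at a vertex $v$ with $d(v,a)\ge\max\{1.2\ell,\,d(v,b)\}$.

Write $\mathrm{sc}(\ell)$ for the smallest scale that is at least $20\ell$.

**Lemma 8.** *Let $a,b$ be $R_0$-anchors with $\mathrm{sc}(d(a,b))=R_0\ge Z^4$. Suppose they are spanned by pieces of $R_0$-long paths with total value at least $1/4$. Then $a$ and $b$ lie in one component of $U_{ZR_0}$.*

*Proof.* Suppose not. We bisect repeatedly, maintaining two anchors that are not connected in $U_{ZR_0}$, together with pieces that span them. Let $(a,b)$ be the current pair, $\ell=d(a,b)$ and $R=\mathrm{sc}(\ell)$. The vertex $a$ is $R$-calm, since otherwise Lemma 3(b) gives a token whose ball contains $a$ and $b$.

While $R\ge Z^4$, discard the pieces that contain a non-straight vertex. We check below that value at least $1/8$ always remains. Each remaining piece runs from coordinate $0$ or at most $-0.2\ell$ to coordinate at least $\ell$.

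Lemma 7(b) gives an anchor $z$ with $\xi(z)\in[0.45\ell,0.55\ell]$. It is not connected to both $a$ and $b$. By symmetry, suppose it is not connected to $a$, and put $\ell'=d(a,z)\in[0.44\ell,0.56\ell]$.

End each piece at its first vertex $v$ with $\xi\ge0.99\ell$. Start it at the last earlier vertex $u$ with $\xi\le-0.19\ell$. If there is none, the piece starts at $a$ and we keep that start. We have
$$d(u,z)\ge d(u,b)-d(z,b)\ge d(u,a)+\ell'-2\varepsilon\ell,\qquad d(v,z)\le d(v,b)+d(b,z)\le0.58\ell.$$
Every vertex of the new piece is within $\ell$ of $a$. It is also within $0.51\ell$ of $a$ or $b$, and hence within $3\ell'$ of $z$. So the new pieces span $(a,z)$, and we continue with this pair.

At most $25$ rounds have the same scale. By Lemma 7(a), a round that discards value $\varphi$ exhibits requests of weight at least $200\varphi$ at its scale. These are near all later anchors. Calmness of the current $a$ therefore bounds the total discarded value by $25/200=1/8$.

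Eventually $R=Z^3$. Each surviving flow path has diameter at least $Z^6$, so it has at least $R/4$ vertices in $B(a,R/2)$. By $(\ast)$ this ball holds mass at least $3R$. By Lemma 1(a), mass at least $R$ of it stops at a scale at most $R$. Its crowding requests of scale $R$ have weight at least $W$, contradicting calmness. ∎

Say that the flow *reaches* a scale $R$ if flow paths of value at least $5/8$ each get at least $R/50$ away from $s$, and also at least $R/50$ away from $t$.

**Lemma 9.** *If the flow reaches $R_0\ge Z^4$, then each of $s,t$ lies in a component of $U_{ZR_0}$ of diameter at least $R_0/200$.*

*Proof.* By symmetry consider $s$. If $s$ is not $R_0$-calm, Lemma 3(b) suffices. Otherwise put $\lambda=R_0/100$, and take the initial $1.5\lambda$-paths of the far-reaching flow paths as pieces. Each use of Lemma 7(a) below discards value less than $1/200$.

Lemma 7(b) gives an anchor $b$ with $d(s,b)\in[0.9\lambda,\lambda]$. Discard the pieces that are not straight for $(s,b)$. The others end at coordinate $\pm1.5\lambda$, and the positive ones span $(s,b)$. If these have value at least $1/4$, apply Lemma 8.

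Otherwise the negative ones have value at least $0.37$. Choose an anchor $b'$ on one of them with $\xi(b')\in[-\lambda,-0.9\lambda]$. Discard the negative pieces that are not straight for both $(s,b')$ and $(b,b')$.

If the end $v$ of a remaining negative piece were also negative for $(s,b')$, then $d(v,b),d(v,b')\in[2.39\lambda,2.5\lambda]$ and $d(b,b')\in[1.79\lambda,2\lambda]$. So $v$ would not be straight for $(b,b')$. Hence these pieces span $(s,b')$, and Lemma 8 applies. ∎

It remains to handle flow that joins $s$ to $t$ by long detours. For this we zoom out.

*Proof (of Theorem 3).* By Lemma 9 it suffices to find a reached scale $R_1\ge Z^4$ such that $s$ and $t$ are connected in $U_{Z^2R_1}$. We can then take $R^*=Z^2R_1$.

Let $S=\mathrm{sc}(d(s,t))$. The scale $S/Z$ is reached, so we may assume that $s$ and $t$ are not connected in $U_{ZS}$.

Take the largest top scale $R_0$ for which $t$ is $S$-calm. By Lemma 3(b) and our assumption, $R_0\ge S$. If there is no largest, take $R_0$ above $100$ times the diameter of $H$. We show that $R_0$ is reached. This excludes the second option, and then Lemma 3(b) connects $s$ and $t$ in $U_{Z^2R_0}$.

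We maintain an anchor $a$, initially $s$, and put $\ell=d(a,t)$. In each round we discard the flow paths with a vertex in $B(t,5\ell)$ that is not straight for $(a,t)$. The distance $\ell$ will at least double in each round. So Lemma 7(a) and the calmness of $t$ bound the total discarded value by $1/8$, as before.

A straight vertex at distance between $2\ell$ and $5\ell$ from $t$ is *left* if $\xi<0$, and *right* otherwise. A surviving path cannot change sides within this annulus. A *detour* is a subpath from a left vertex to a right vertex, both at distance $2\ell$ from $t$, that never comes closer to $t$.

In the first round, label $s$ left, label $t$ right, and label the visits of a path to distance $2\ell$ from $t$ by their sides. Some two consecutive labels are left and then right. The subpath between them either spans $(s,t)$ or is a detour. Spanning pieces have value below $1/4$, by Lemma 8 with top scale $S$. We keep only the paths with a detour. Their value remains at least $5/8$ throughout.

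While $42\ell\le R_0$, proceed as follows. Each detour begins by crossing the annulus on the left and ends by crossing it on the right. Lemma 7(b), at scale $\mathrm{sc}(2.1\ell)$, gives a left anchor $a'$ with $\ell'=d(a',t)\in[2\ell,2.1\ell]$. Note that $d(a,a')\le1.11\ell$. Paths with a detour are $\mathrm{sc}(\ell')$-long, so we may discard as described for the pair $(a',t)$.

Let $u$ be a surviving vertex at distance $2\ell'$ from $t$. By straightness, $d(u,a')$ is within $\varepsilon\ell'$ of $\ell'$ or of $3\ell'$.

- If $u$ was left, then $d(u,a')\le d(u,a)+1.11\ell\le2\ell'+0.12\ell$, so it is still left.
- If $u$ was right, then $d(u,a')\ge2\ell'-0.12\ell$, so it is still right.

Each surviving detour thus has consecutive visits to distance $2\ell'$ that are left and then right. Between them it cannot stay in the old annulus, so that subpath is a detour for $(a',t)$. Replace $a$ by $a'$.

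At the end, each detour has a vertex at distance $2\ell>R_0/21$ from $t$, and hence at distance at least $\ell>R_0/42$ from $s$. So $R_0$ is reached. ∎

## 5 From Tokens to Edges

A new token may touch many old components, and a small token cannot afford a path to the center of a large one. We handle these difficulties with two subroutines.

### 5.1 Alarms and Linkers

**Lemma 10.** *Fix $D$, and let points with positive weights arrive online. There is a rule under which an arrival of weight $w$ raises an* alarm *at its location with probability at most $32w$, with the following guarantee. If a set of arrivals has diameter at most $D$ and weight at least $1$, then an alarm is raised within distance $D$ of one of them, no earlier than the first and no later than the last.*

*Proof.* We again use layers. In each layer, an arrival of weight $w$ raises the alarm with probability $\min\{1,16w\}$. If it does not, it inspects the earlier arrivals of its layer within distance $D$, most recent first, until their weight reaches $1/4$. If that weight is reached and none of them raised an alarm in this layer, it enters the next layer with weight $4w$. This has probability at most $e^{-4}$, so the expected weight halves in each layer.

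Suppose a set violates the guarantee. Its members have weight below $1/16$. Each member preceded by weight at least $1/4$ of the set enters the next layer. So the set has weight at least $1$ there too. This cannot continue, since weights quadruple. ∎

**Lemma 11.** *Fix $D$, and let points arrive online. A* linker *can buy edges at expected cost $O(D)$ per point so that, with probability one, any two points within distance $D$ are connected.*

*Proof.* The input points have rank $0$. Put $D_j=10^jD$. Points of rank $j$ are fed to Lemma 10 with weight $1/640$ and parameter $2D_j$. Each alarm creates a point of rank $j+1$.

A new point of rank $j$ buys shortest paths to the $640$ oldest points of its rank within distance $D_j$, or to all of them if there are fewer. It also buys a path to one point of rank $j+1$ within distance $4D_j$, if there is one. An input point creates a point of rank $j$ with probability at most $20^{-j}$, which gives the cost bound.

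Almost surely there are finitely many ranks. We show by downward induction that points $u,x$ of rank $j$ within distance $D_j$ are connected. Let $u$ be the older one. If $x$ did not buy a path to $u$, then $640$ points of $B(x,D_j)$ preceded $u$. They created a point of rank $j+1$ in $B(x,3D_j)$. So $u$ and $x$ are both joined to points of rank $j+1$, and these are within distance $9D_j$ of each other. ∎

We also use the Goemans–Williamson algorithm [6] (see also [4]). Given a root $x$ and nonnegative vertex prizes $\pi$, it returns in polynomial time a tree $T\ni x$ with
$$c(T)+2\pi(\overline T)\le2\min_{T'\ni x}\big(c(T')+\pi(\overline{T'})\big).$$
Taking $T'=\{x\}$ gives $c(T)\le2\pi(T)$.

To *harvest* the prizes, run this algorithm repeatedly, zeroing the collected prizes, until it collects nothing. The total cost is at most twice the total prize. Afterwards, the uncollected prize on any tree through $x$ is at most its cost.

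### 5.2 The Algorithm

For each scale $R$ we run a linker with $D=1000R$. For $R\ge Z^5$ we also run an alarm rule with $D=200r$, where $r=R/Z^5$. To *enroll* a token $q$ at $R$ is to feed it to this alarm rule with weight $1000r_q/r$.

Once all tokens caused by a grain have been created, each new token runs the procedure in Figure 3.

> 1: *(Terminals.)* If $r_q\le Z^5$, join $q$ to the original vertex within distance $80r_q$, if any. There is at most one.
>
> 2: *(Similar scales.)* Feed $q$ to the linkers of the scales in $[r_q,Z^4r_q]$.
>
> 3: *(Older large tokens.)* A scale $R\ge Z^5r_q$ is *called* for $q$ if some token $p$ of scale $R$, $ZR$ or $Z^2R$ now lies within distance $1000r_p$ of $q$. Enroll $q$ at its $10^5K$ smallest called scales, or at all of them if there are fewer.
>
> 4: *(Older small tokens.)* Let $R=r_q$. Enroll at $R$ every $R$-exposed token in $B(q,200R)$ that has scale at most $R/Z^5$ and for which $R$ was not called.
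>
> 5: *(Alarms.)* Whenever the rule for a scale $R$ raises an alarm at $x$, feed $x$ to the linker of $R$. With $r=R/Z^5$, give prize $10^6Kr_p$ to each $R$-exposed token $p\in B(x,400r)$ of scale at most $r$, and harvest from $x$.

**Fig. 3.** Procedure Connect($q$)

### 5.3 The Analysis

**Lemma 12.** *Connect($q$) has expected cost $O(r_q)$.*

*Proof.* By Lemmas 4 and 11, an alarm at scale $R$ has expected cost $O(R)$. So enrolling a token $p$ has expected cost $O(r_p)$. It remains to bound the total scale enrolled in Step 4.

Consider the moment when the newest of those tokens was created. The scale $R$ was not called for it. So none of the tokens in question then lay in the ball of a token of scale $R$, $ZR$ or $Z^2R$. They were all $Z^3R$-exposed, and Lemma 4 bounds their total scale by $KR$. ∎

A token $q$ *hits* the vertices of $B(q,80r_q)$. An *$R$-leader* of a vertex is a token of largest scale at most $R$ that hits it. From now on, "joined" means connected by bought edges.

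**Lemma 13.** *Let $X\subseteq U_{R/Z}$ be connected with diameter at least $R/Z^4$. Let $b$ be a token of scale $R$ within distance $81R$ of a vertex $o\in X$. Then $b$ is joined to an $(R/Z)$-leader of some vertex of $X$.*

*Proof.* Put $r=R/Z^5$, and call $(R/Z)$-leaders simply leaders. If a vertex of $X\cap B(o,r)$ has a leader of scale greater than $r$, the linker of $R$ joins that leader to $b$. So assume not. Then $r$ is a scale, and we take an $r$-path from $o$ in $X$.

The leaders of its vertices have scale at most $r$. Shortcut the path through their hitting balls, and call the leaders used the *chain*. A *caller* of a chain token $q$ is a token $p$ with $r_q<r_p\le r$ and $d(p,q)\le1000r_p$.

All chain tokens and callers are $R$-exposed. Otherwise a larger token of scale below $R$ would hit the vertex that $q$ leads. They all lie within distance $1081r$ of $o$, so by Lemma 4 their total scale is at most $Kr$. In particular, the shortcut walk has length at most $161Kr$.

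For each $i\in\{0,\dots,r\}$, pick a chain token that hits a vertex at distance $i$ from $o$. A token $p$ is a caller of the picked token for at most $2161r_p$ values of $i$. So for at least half of the values, the picked token has at most $4322K$ callers. Let $Q$ be the set of these picked tokens. Each $q$ is picked at most $161r_q$ times, so $Q$ has total scale at least $r/322$.

Every $q\in Q$ is enrolled at $R$:

- If $R$ was not called for $q$, then $b$ was created later and enrolled $q$ in Step 4.
- If $R$ was called, note that each caller accounts for at most three called scales. Every other called scale up to $R$ lies in $[r/Z,R]$. As $3\cdot4322K+7\le10^5K$, Step 3 enrolled $q$.

Order $Q$ by first enrollment at $R$. Split it at a median token, which belongs to both parts, so that each part has total scale at least $r/644$. The later part has weight at least $1$ and diameter at most $162r$. By Lemma 10, an alarm is raised at some $x\in B(o,281r)$ at a time when the whole earlier part exists.

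The earlier part receives prize at least $10^6Kr/644$. It lies on a tree through $x$ of cost at most $281r+161Kr$, which is smaller. So the harvest joins $x$ to one of these leaders. The linker of $R$ joins $x$ to $b$. ∎

**Lemma 14.** *If $X\subseteq U_R$ is connected with diameter at least $R/Z^3$, then all $R$-leaders of its vertices are joined.*

*Proof.* We use induction on $R$. It suffices to consider leaders of equal or adjacent vertices $v,v'\in X$. If both leaders have scale $R$, the linker joins them. This covers the case $R=1$.

Otherwise, say that no token of scale $R$ hits $v$. Let $X'$ be the component of $v$ in $X\cap B(v,R)$. It contains $v'$, lies in $U_{R/Z}$, and has diameter at least $R/Z^3$. By induction all its $(R/Z)$-leaders are joined. The $R$-leader of $v$ is one of them. The $R$-leader of $v'$ is either one of them, or is joined to one by Lemma 13. ∎

*Proof (of Theorem 1).* The procedures use independent coins, and their purchases never affect the requests. So by Lemmas 3(a) and 12, each grain has expected cost $O(m)$.

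Suppose $(\ast)$ holds for $s,t$, and take $R^*$ from Theorem 3. We claim that $s$ is joined to its $R$-leaders for every scale $R\in[Z^5,R^*]$.

For $R=Z^5$ this is Step 1 of Connect. For larger $R$, only a leader $b$ of scale $R$ is new. Let $X$ be the component of $s$ in $U_{R/Z}$, which has diameter at least $R/Z^4$. Lemma 13 joins $b$ to an $(R/Z)$-leader of a vertex of $X$. Lemma 14 joins that token to the $(R/Z)$-leaders of $s$, which proves the claim.

The same holds for $t$. Lemma 14, applied to their common component of $U_{R^*}$, now joins $s$ to $t$.

Finally, $H$ and the number of grains have size polynomial in $|E|$ and $\Delta$. Every request has polynomially bounded scale and at least inverse-polynomial weight. The halving bounds above therefore also bound the expected number of items and alarms by a polynomial. ∎

## 6 Concluding Remarks

For explicit scenario trees, the number of stages affects the approximability of Steiner Forest by at most a constant factor, in time polynomial in the input size and the total inflation. We do not know the best constant, or whether the running time can be made polynomial when both $\Lambda$ and $\Delta$ are exponential.

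The rounding never looks at the distribution. In the black-box model it therefore turns any feasible fractional policy into an integral one at constant loss. It does not compute that policy, however, and we leave untouched the other question of [9], on how many samples are needed when $k$ is large.
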